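# Universal Rewards for Inferring Transition Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic dynamics can be read off from value functions when the map from states to values is reverse Lipschitz. That hypothesis depends on the dynamics one is trying to learn. We show that it can be guaranteed in advance. For every discount $\gamma\in(0,1)$, we construct $O_\gamma(d\log(2d\Lambda))$ continuous rewards on $[0,1]^d$ whose vector of values is reverse Lipschitz for *all* $\Lambda$-Lipschitz dynamics at once, with a constant depending only on $\gamma$. Two lower bounds limit further improvement. If $\gamma\Lambda>1$, every finite family of Lipschitz rewards gives two states exactly the same values in some smooth environment, so the rewards must be rough. Moreover, any family achieving a fixed reverse Lipschitz constant needs $\Omega(d\sqrt{\log\Lambda})$ rewards.

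## Introduction

A value function is trained to predict return, but it also carries information about the environment. Adamczyk (2025) observed that, under deterministic dynamics, the Bellman equation reveals the value of the next state. If the state-value function is reverse Lipschitz, this locates the next state with error proportional to the error in $Q$. He also suggested intersecting the level sets of several value functions when one is not enough.

We ask whether finitely many rewards, chosen before the environment is known, can always make this procedure work. The answer depends on their regularity. Rough rewards of Weierstrass type succeed for every discount and every Lipschitz bound on the dynamics. Lipschitz rewards, including Gaussians, distances to goals and ReLU networks, fail as soon as the dynamics may expand by more than $1/\gamma$, however many are used.

### Motivation

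The reverse Lipschitz hypothesis is hard to secure. A packing argument rules it out for a single bounded value function in dimension $d\ge2$. Even in dimension one, the sufficient condition in Lemma 1 of Adamczyk (2025), that rewards and dynamics be reverse Lipschitz, does not suffice. Take one action with dynamics $s\mapsto1-s$, and a continuous reward $r$ of slope $\gamma$ on $[0,\frac12]$ and slope $1$ on $[\frac12,1]$. Then

$$V(s)=\frac{r(s)+\gamma r(1-s)}{1-\gamma^2}$$

is constant on $[0,\frac12]$.

Future rewards can therefore cancel a difference in present rewards. A universal family must prevent this over an infinite-dimensional class of environments using finitely many functions.

## Background

### Reinforcement Learning

The state space is $\mathcal S=[0,1]^d$, the action space is finite, and $\gamma\in(0,1)$. We write $H=(1-\gamma)^{-1}$ and use $|\cdot|$ for the sup norm. Given $k$ tasks, we stack their rewards and values into vectors in $\mathbb R^k$. For deterministic dynamics $f$, the Bellman equation gives

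$$V(f(s,a))=\frac{Q(s,a)-r(s,a)}{\gamma}.\tag{1}$$

A deterministic policy $\pi$ induces the closed-loop map $F(s)=f(s,\pi(s))$. Its value for state rewards $R:\mathcal S\to[-1,1]^k$ is

$$V_F(s)=\sum_{t\ge0}\gamma^tR(F^t(s)).$$

### Preliminaries

We retain the two standing assumptions of Adamczyk (2025).

**Assumption 1.** Transitions are deterministic.

**Assumption 2.** The rewards and the discount are known.

Let $\mathcal F_\Lambda$ be the set of all $\Lambda$-Lipschitz maps $\mathcal S\to\mathcal S$.

**Definition 1 (Universal Margin).** The universal margin of $R$ is

$$L(R,\Lambda)=\inf_{F\in\mathcal F_\Lambda}\ \inf_{s\ne x}\frac{|V_F(s)-V_F(x)|}{|s-x|}.$$

If $\gamma\Lambda<\frac12$, the present reward can outweigh the whole future. By the triangle inequality, $R(s)=s$ then has margin at least $(1-2\gamma\Lambda)/(1-\gamma\Lambda)$. Our interest is in long horizons and expanding dynamics, where this argument fails.

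## Prior Work

The closest work is that of Letcher et al. (2026), who invert the Bellman equation using several goals. For deterministic continuous environments, they show that a large finite set of Gaussian goals suffices when tasks terminate, and that $2d+1$ non-terminating Gaussian goals suffice when the value function is real-analytic. Our construction needs neither termination nor any hypothesis on the value function, and its error bound is uniform over environments. Theorem 2 shows that no finite set of non-terminating Gaussian goals has this property when $\gamma\Lambda>1$. Batra (2026) studies identification from optimal actions in finite MDPs. The vector $V_F$ is a successor feature in the sense of Barreto et al. (2017).

Delay embeddings (Takens 1981; Sauer, Yorke, and Casdagli 1991) and nonlinear Luenberger observers (Andrieu and Praly 2006) also recover a state from functionals of its orbit. They fix the system and then choose generic observables or parameters, so the exceptional set depends on the system. We choose the observables first.

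Several of our tools are borrowed. Lemma 1 combines the multiscale snowflake embedding of Assouad (1983) with random frequencies, as in small-bias sets (Naor and Naor 1993). The interpolation in Lemma 2 is motivated by the boundedness of binomial polynomials on the $p$-adic integers (Mahler 1958). Inequality (11) is a standard bound on the projection entropy of a self-similar measure (Feng and Hu 2009), which we reprove.

## Results

### A Universal Family of Rewards

> **Theorem 1 (Universal Rewards).** For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. For all $d\ge1$ and $\Lambda\ge1$, there is a Hölder continuous $R:\mathcal S\to[-1,1]^k$ with
> $$k\le C_\gamma\,d\log(2d\Lambda)\qquad\text{and}\qquad L(R,\Lambda)\ge c_\gamma.$$

The rewards are powers of lacunary Fourier series. These series reproduce the metric $|s-x|^\alpha$, in which every $F\in\mathcal F_\Lambda$ is almost nonexpansive for small $\alpha$. In that metric, an orbit cycles through a bounded number of clusters for a long time. A polynomial of bounded degree can then isolate a place where two orbits differ and suppress the rest. All proofs of theorems are in the Appendix.

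The theorem yields a next-state guarantee from *optimal* value functions. Fix an action $a_0$ and set

$$r_i(s,a)=R_i(s)-2H\,\mathbf 1[a\ne a_0].$$

**Corollary 1.** Suppose $f(\cdot,a_0)$ is $\Lambda$-Lipschitz, with the other actions arbitrary. From estimates satisfying $|\widehat Q-Q^*|\le\varepsilon$ everywhere, every successor $s'=f(s,a)$ can be recovered with

$$|\widehat s'-s'|\le\frac{2(1+\gamma)}{\gamma c_\gamma}\,\varepsilon.$$

*Proof.* Let $F=f(\cdot,a_0)$. Since $|V_F|\le H$, the penalty makes $a_0$ greedy for $V_F$ in every task. Hence $V^*=V_F$. Choose any $\widehat s'$ for which $\widehat Q(\widehat s',a_0)$ is within $(1+\gamma^{-1})\varepsilon$ of $\gamma^{-1}(\widehat Q(s,a)-r(s,a))$. By (1), the true successor qualifies. Any such choice has $|V_F(\widehat s')-V_F(s')|\le2(1+\gamma^{-1})\varepsilon$, and Theorem 1 applies. ∎

Adamczyk (2025) also asks for structural conditions that ensure separated values in discrete spaces. Theorem 1 supplies one for vector values. A $\Lambda$-Lipschitz self-map of a grid with spacing $1/n$ extends to the cube, so distinct grid states have values at least $c_\gamma/n$ apart. The number of rewards does not depend on $n$.

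### The Rewards Must Be Rough

> **Theorem 2 (Failure of Lipschitz Rewards).** Suppose $\gamma\Lambda>1$. For every finite $k$ and every Lipschitz $R:\mathcal S\to\mathbb R^k$, there are a $C^\infty$ map $F\in\mathcal F_\Lambda$ and states $s\ne x$ with $V_F(s)=V_F(x)$.

For $\gamma=0.99$, dynamics with Lipschitz constant $1.02$ already defeat every finite family of Lipschitz rewards. The example $R(s)=s$ shows that the threshold on $\Lambda$ is correct within a factor of two.

No other decoder can avoid this failure. Let action $a_0$ follow $F$, and let a second action reset the system to $s$ in one environment and to $x$ in another. Under the policy that always plays $a_0$, these two smooth environments have identical $Q$-functions for all $k$ tasks.

The same obstruction holds for optimal values of Lipschitz state-action rewards. Apply the theorem to $R_i=\max_ar_i(\cdot,a)$, and let every action follow $F$. Then $V^*(s)=V^*(x)$, so the successor of an added start state cannot be identified.

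### The Number of Rewards Must Grow

> **Theorem 3 (Number of Rewards).** Let $\Lambda\ge1$ and $0<L\le1$. If any function $R:\mathcal S\to[-1,1]^k$ has $L(R,\Lambda)\ge L$, then $k\ge d$ and
> $$\log\Lambda\le C'_\gamma\,\frac kd\left(\frac kd+\log\frac1L\right),$$
> where $C'_\gamma$ depends only on $\gamma$.

For fixed $\gamma$ and a fixed, sufficiently small margin, the least possible number of rewards $k^*$ therefore satisfies

$$d\sqrt{\log(2\Lambda)}\ \lesssim\ k^*\ \lesssim\ d\log(2d\Lambda).$$

## Discussion

Invertibility of the value map can be arranged by reward design, using only a Lipschitz bound on one action. The number of tasks is independent of the desired accuracy, and its dependence on dimension is optimal up to a logarithm.

Theorem 1 is an existence result. The constants produced by its proof deteriorate at least exponentially with the horizon, and we do not know whether polynomial dependence is possible. We also leave open the gap between $\sqrt{\log\Lambda}$ and $\log\Lambda$, and the best Hölder exponent. Our exponent has order $1/\log(2d\Lambda)$, while Theorem 2 excludes only exponent one.

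## Appendix: Proofs

### Proof of Theorem 1

We must find $O_\gamma(d\log(2d\Lambda))$ Hölder rewards with margin $c_\gamma$. Write $\rho(s,x)=|s-x|^\alpha$. For $0<\alpha\le1$, this is a metric on $\mathcal S$ of diameter one. The first lemma constructs a small set of coordinates for $\rho$.

**Lemma 1.** Let $P\ge2$ be an integer, $b=24P$ and $K=b^7$. Suppose $B:=b^{1/\alpha}\ge db^4$. There is a set $\mathcal U$ of $O_P(d/\alpha)$ functions $u:\mathcal S\to[-1,1]$ such that:

(a) every $u\in\mathcal U$ satisfies $|u(s)-u(x)|\le\rho(s,x)$ for all $s,x$;

(b) for any $P$ pairs $(s,x)$, some $u\in\mathcal U$ satisfies $|u(s)-u(x)|\ge\rho(s,x)/K$ on all of them.

*Proof.* **Frequencies.** Let $\|z\|$ denote the distance from $z$ to $\mathbb Z$. Draw $n=\lceil3Pd\log_2B\rceil$ independent uniform vectors $\xi\in[0,1]^d$.

If $|v|\ge1$, then $\xi\cdot v$ modulo one has density at most $2$. Thus $\|\xi\cdot v\|\le1/b$ with probability at most $1/(6P)$. By the Chernoff bound, the probability that this holds for at least $n/P$ of the vectors is at most $(e/6)^{n/P}\le B^{-3d}$.

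The shell $1\le|v|\le B$ contains a $1/(2bd)$-net of size at most $(1+4bdB)^d\le B^{2d}$. A union bound lets us fix the frequencies so that, for every $v$ in the shell, fewer than $n/P$ of them have $\|\xi\cdot v\|\le1/(2b)$. Hence any $P$ vectors in the shell share a frequency with

$$\|\xi\cdot v\|>1/(2b).\tag{2}$$

**Series.** For each frequency define $U_\xi:\mathcal S\to\mathbb C^2=\mathbb R^4$ by

$$U_\xi(s)=\Big(\sum_{j\ge1\text{ odd}}b^{-j}e^{2\pi\mathrm iB^j\xi\cdot s},\ \sum_{j\ge2\text{ even}}b^{-j}e^{2\pi\mathrm iB^j\xi\cdot s}\Big).$$

Given $s\ne x$, choose $j\ge1$ with $B^{-j}<|s-x|\le B^{1-j}$. Then $b^{-j}<\rho(s,x)\le b^{1-j}$, and $v=B^j(s-x)$ lies in the shell.

Between $s$ and $x$, the term of index $i$ changes by at most $b^{-i}\min(2,2\pi dB^{i+1-j})$. The terms with $i\le j-2$ contribute at most $7b^{-j-2}$ in total, and those with $i\ge j+2$ at most $3b^{-j-2}$. Together they contribute at most $b^{-j-1}$. Adding the remaining terms gives

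$$|U_\xi(s)-U_\xi(x)|\le3b^{1-j}\le3b\,\rho(s,x).$$

If (2) holds, term $j$ changes by at least $4b^{-j}\|\xi\cdot v\|\ge2b^{-j-1}$. Terms $j\pm1$ belong to the other complex coordinate. So one complex coordinate changes by at least $b^{-j-1}$, and in the sup norm of $\mathbb R^4$,

$$|U_\xi(s)-U_\xi(x)|\ge\rho(s,x)/(2b^2).$$

**Projection.** For $\tau\in\{i/(3P+1):1\le i\le3P+1\}$, let $A_\tau w=\sum_{i=0}^3w_i\tau^i$. If $|A_\tau w|\le\eta$ at four such values of $\tau$, Lagrange interpolation gives $|w|\le12(3P+1)^3\eta$. Since $12(3P+1)^3<b^3$, a nonzero $w$ has $|A_\tau w|\le|w|/b^3$ for at most three values of $\tau$. Any $P$ vectors therefore share a $\tau$ with $|A_\tau w|\ge|w|/b^3$.

Also $|A_\tau w|\le4|w|$ always. The $(3P+1)n$ functions $u=A_\tau U_\xi/(12b)$ are thus bounded by one and satisfy (a). They satisfy (b) because $24b^6\le K$. ∎

The second lemma shows that boundedly many powers of one good coordinate distinguish two orbits.

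**Lemma 2.** There are integers $T,M\ge1$ and constants $c>0$, $\lambda_0>1$, depending only on $\gamma$, with the following property. Put $P=(2T+2)^2$ and $K=(24P)^7$. Let $\Lambda\ge1$ and $0<\alpha\le1$ satisfy $\lambda:=(2\Lambda)^\alpha\le\lambda_0$. Let $F\in\mathcal F_\Lambda$ and $s\ne x$, and write $s_t=F^t(s)$, $x_t=F^t(x)$.

Suppose $u:\mathcal S\to[-1,1]$ is $1$-Lipschitz for $\rho$ and satisfies the lower bound of Lemma 1(b) on all pairs from $E=\{s_t,x_t:0\le t\le T\}$. Then

$$\max_{1\le j\le M}\Big|\sum_{t\ge0}\gamma^t\big(u(s_t)^j-u(x_t)^j\big)\Big|\ge c\,\rho(s,x)^{M+1}.$$

*Proof.* **Step 0: constants.** Put $\theta=1/(576KT)$. Since $K$ is polynomial in $T$, we can fix $T$ with $4H\gamma^T\le\theta/32$. Set

$$\eta=\frac{\theta}{128H},\qquad G=\frac{(6K)^{2T}}{\eta},\qquad\kappa=\frac1{4608K^2T^2G^T}.$$

There is an integer $\nu$ such that, for every $\zeta\ge\kappa/256$, some polynomial $\Pi_\zeta$ of degree at most $\nu$ satisfies the following on $[-1,1]$:

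$$0\le\Pi_\zeta\le1,\qquad\Pi_\zeta(z)\ge\tfrac12\ \text{ if }|z|\le\zeta,\qquad\Pi_\zeta(z)\le\eta\ \text{ if }|z|\ge2\zeta.\tag{3}$$

Indeed, take Bernstein polynomials of the corresponding trapezoids, which are uniformly Lipschitz. By equivalence of norms, the absolute values of the coefficients of $\Pi_\zeta$ sum to at most some $A=A(\nu)$.

Choose $T_1\ge2T$, and then $\lambda_0>1$, so that

$$A\,2^{\nu+1}\sum_{t>T_1}\gamma^{t/2}\le\frac\theta{32},\qquad\lambda_0^{3TT_1}\le2,\qquad\lambda_0^{3T(\nu+2)}\le\gamma^{-1/2}.\tag{4}$$

Finally, let $M=2T(\nu+1)$. All these constants depend only on $\gamma$.

**Step 1: the orbits cycle through at most $T$ clusters.** Write $h=\rho(s,x)$ and $D_j=\rho(s_0,s_j)$, and let

$$\sigma_0=\max\Big(h,\min_{1\le j\le T}D_j\Big).$$

One of the $T+1$ intervals $(G^i\sigma_0,G^{i+1}\sigma_0]$, $0\le i\le T$, contains none of $D_1,\dots,D_T$. Let $\sigma$ be its left endpoint, and let $q\le T$ be the least positive integer with $D_q\le\sigma$. Then

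$$h\le\sigma\le G^T\sigma_0,\qquad D_j>G\sigma\quad(0<j<q).$$

Put $y_t=u(s_t)$ and $z_t=u(x_t)$. Let $J_t$ be the interval with these endpoints, so its length is at most $\lambda^th$. Summing over steps of length $q$ gives

$$|s_t-s_{t\bmod q}|\le t\Lambda^t|s_q-s_0|\le(2\Lambda)^t|s_q-s_0|.$$

Consequently,

$$|v-y_{t\bmod q}|\le2\lambda^t\sigma\qquad(t\ge0,\ v\in J_t).\tag{5}$$

For distinct $i,j\in\{0,\dots,q-1\}$, let $[j-i]\in\{1,\dots,q-1\}$ be the residue of $j-i$ modulo $q$. The index $i+[j-i]$ equals $j$ or $j+q$. Since $\lambda^T\le2$,

$$|y_i-y_j|\le\rho(s_i,s_{i+[j-i]})+\rho(s_{i+[j-i]},s_j)\le2D_{[j-i]}+2\sigma\le4D_{[j-i]}.\tag{6}$$

**Step 2: a window without cancellation.** Define the step function

$$m=\sum_{0\le t\le T,\ q\mid t}\gamma^t\operatorname{sgn}(y_t-z_t)\,\mathbf 1_{J_t}.$$

We claim that there are $w\in[-1,1]$ with $|w-y_0|\le4\sigma$, and $\omega\ge\kappa\sigma$, such that $m$ has one sign (zero allowed) almost everywhere on $[w-\omega,w+\omega]$, and

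$$\int_{|v-w|\le\omega/32}|m(v)|\,dv\ge\theta h.\tag{7}$$

*Case $\sigma_0\ge64Kh$.* Take $w=y_0$ and $\omega=\sigma_0/(2K)$, so that $\omega\ge\max(32h,\kappa\sigma)$. For $1\le t\le T$, we have $|y_t-y_0|\ge\sigma_0/K=2\omega$ and $|J_t|\le2h$. Thus only $J_0$ meets the window. It lies within $\omega/32$ of $w$ and has length at least $h/K$, which proves (7).

*Case $\sigma_0<64Kh$.* Let $\varphi=\rho(\cdot,x)$ and $g=\varphi-\gamma^q\varphi\circ F^q$. The function $g$ is $3$-Lipschitz for $\rho$. If $n\le2T$ is the first multiple of $q$ above $T$, telescoping gives

$$\sum_{t\le T,\ q\mid t}\gamma^t\big(g(s_t)-g(x_t)\big)=h-\gamma^n\big(\varphi(s_n)-\varphi(x_n)\big)\ge(1-2\gamma^T)h\ge\frac h2.$$

By the hypothesis on $u$ and linear interpolation, $g=\tilde g\circ u$ on $E$ for some $3K$-Lipschitz $\tilde g:\mathbb R\to\mathbb R$. The sum above equals $\int\tilde g'm$, so $\int|m|\ge h/(6K)$.

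The points of $u(E)$ cut the support of $m$ into at most $3T$ intervals of constancy. One of them, $I$, has $\int_I|m|\ge h/(18KT)$. Writing $I=[w-\omega,w+\omega]$ gives (7). Since $|m|\le2T$ and $\sigma\le64KG^Th$, we get $\omega\ge h/(72KT^2)\ge\kappa\sigma$. Finally, (5) gives $|w-y_0|\le4\sigma$. This proves the claim.

**Step 3: suppressing the other clusters.** Define

$$\ell(v)=\prod_{0<j<q}\frac{v-y_j}{y_0-y_j},\qquad\psi(v)=\frac{(v-w)\,\ell(v)^2}{32\sigma},$$

with $\ell=1$ if $q=1$. The denominators satisfy $|y_0-y_j|\ge D_j/K$. Let $v\in J_t$ and $i=t\bmod q$.

Suppose first that $i=0$. By (5), each factor of $\ell(v)$ is within $2K\lambda^t/G$ of one, and $|v-w|\le(2\lambda^t+4)\sigma$. Since $G\ge8KT$,

$$\tfrac12\le\ell(v)\le2,\qquad|\psi(v)|\le1\qquad(q\mid t,\ t\le T_1).\tag{8}$$

For arbitrary multiples $t$ of $q$, the same estimates give $|\ell(v)|\le2\lambda^{Tt}$ and $|\psi(v)|\le\lambda^{3Tt}$.

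Now suppose $i\ne0$. By (5) and (6), $|v-y_i|\le2\lambda^t\sigma$, and $|v-y_j|\le6\lambda^tD_{[j-i]}$ for every $j\ne i$ in $\{0,\dots,q-1\}$. As $j$ ranges over $\{1,\dots,q-1\}\setminus\{i\}$, the residue $[j-i]$ ranges over $\{1,\dots,q-1\}\setminus\{q-i\}$. All but one of the distances in the denominator therefore cancel:

$$|\ell(v)|\le(6K\lambda^t)^T\frac{\sigma}{D_{q-i}}.$$

The case $j=0$ also gives $|v-w|\le10\lambda^tD_{q-i}$. Using $D_{q-i}>G\sigma$ and the definition of $G$, we obtain

$$|\ell(v)|,\ |\psi(v)|\le\eta\,\lambda^{3Tt}\qquad(q\nmid t).\tag{9}$$

In both cases, $|\ell|$ and $|\psi|$ are at most $2\lambda^{3Tt}$ on $J_t$.

**Step 4: the separating polynomial.** Put $\zeta=\omega/(256\sigma)$ and $W=\ell\cdot(\Pi_\zeta\circ\psi)$. Let $p$ be the antiderivative of $W$ with $p(0)=0$. We estimate

$$\Sigma=\sum_{t\ge0}\gamma^t\big(p(y_t)-p(z_t)\big)=\sum_{t\ge0}\gamma^t\int_{z_t}^{y_t}W.$$

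The terms with $t\le T$ and $q\mid t$ sum to $\int Wm$. On the support of $m$, (3) and (8) give $W\ge0$. On that support, $|v-w|\le\omega/32$ implies $|\psi(v)|\le\zeta$, and hence $W(v)\ge\frac14$. By Step 2, the window $[w-\omega,w+\omega]$ contributes at least $\theta h/4$ in absolute value.

There are four other contributions. Recall that $|J_t|\le2h$ for $t\le T_1$.

1. On the support of $m$ outside the window, $|\psi|\ge2\zeta$, so $|W|\le2\eta$. This contributes at most $4\eta Hh$.
2. For $t\le T_1$ with $q\nmid t$, (4) and (9) give $|\psi|\le1$ and $|W|\le2\eta$. These terms contribute at most $4\eta Hh$.
3. For $T<t\le T_1$ with $q\mid t$, we have $|W|\le2$. These terms contribute at most $4H\gamma^Th$.
4. For $t>T_1$, we have $|W|\le A(2\lambda^{3Tt})^{\nu+1}$ on $J_t$. These terms contribute at most $A2^{\nu+1}h\sum_{t>T_1}(\gamma\lambda^{3T(\nu+2)})^t$.

By Step 0, each is at most $\theta h/32$. Thus

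$$|\Sigma|\ge\theta h/8.\tag{10}$$

The polynomial $p$ has degree at most $M$. Each linear factor in $\ell$ and $\psi$ has coefficient $\ell_1$-norm at most $2K/h$. This norm is submultiplicative and $h\le1$, so $p$ has coefficient norm at most $A(2K/h)^M$. Expanding $p$ in (10) proves the lemma with $c=\theta/(8A(2K)^M)$. ∎

**Completing the proof.** Take the constants of Lemma 2 and set $\alpha=\alpha_\gamma/\log(2d\Lambda)$. If $\alpha_\gamma>0$ is small enough in terms of $\gamma$, then for all $d,\Lambda\ge1$,

$$(2\Lambda)^\alpha\le\lambda_0,\qquad(24P)^{1/\alpha}\ge d(24P)^4,\qquad\alpha(M+1)\le1.$$

Let $\mathcal U$ be given by Lemma 1, and define

$$R=\big(u^j:\ u\in\mathcal U,\ 1\le j\le M\big).$$

These are $O_\gamma(d\log(2d\Lambda))$ Hölder functions bounded by one, chosen without reference to $F$. Given $F\in\mathcal F_\Lambda$ and $s\ne x$, Lemma 1 supplies a $u\in\mathcal U$ to which Lemma 2 applies. Hence

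$$|V_F(s)-V_F(x)|\ge c\,|s-x|^{\alpha(M+1)}\ge c\,|s-x|.\qquad∎$$

### Proof of Theorem 2

Given a Lipschitz $R$ and $\gamma\Lambda>1$, we construct two orbits with equal values. Their separation will grow at a rate close to $1/\gamma$, which offsets the discount.

Let $e_1$ be the first coordinate vector, and put $r(y)=R(ye_1)$ for $y\in[0,1]$. Let $\mathcal W$ be the span of the increments of $r$. If $\mathcal W=\{0\}$, a constant map $F$ suffices. Otherwise, since $r$ is absolutely continuous, the matrix $\Gamma=\int_0^1r'(y)r'(y)^\top dy$ is positive definite on $\mathcal W$.

**A linear relation with nearly equal weights.** For $U\in(0,1)$ and $0\le t<n$, put

$$y_t=\frac{t+U}n,\qquad v_t=r'(y_t),\qquad\Gamma_n=\frac1n\sum_{t<n}v_tv_t^\top.$$

As a function of $U$, $\Gamma_n$ converges to $\Gamma$ in $L^1$. This is clear for continuous integrands, and extends by density because shifted Riemann sums are contractions on $L^1$. So there is $\mu>0$ such that, for every large $n$, some $U$ makes all the derivatives $v_t$ exist and gives $\Gamma_n\succeq\mu I$ on $\mathcal W$.

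Let $A$ be the Euclidean Lipschitz constant of $r$. Averaging over random signs gives $\epsilon_t\in\{\pm1\}$ for which $\bar v=\sum_t\epsilon_tv_t$ has $\|\bar v\|_2\le A\sqrt n$. For $z$ in the closed Euclidean unit ball of $\mathcal W$, define

$$c_t(z)=\epsilon_t+\big\langle v_t,(n\Gamma_n)^{-1}(z-\bar v)\big\rangle,$$

with the inverse taken on $\mathcal W$. Then

$$\sum_tc_t(z)v_t=z,\qquad|c_t(z)-\epsilon_t|\le\delta:=\frac{A(1+A\sqrt n)}{\mu n}.$$

Fix $n$ large enough that $\delta<1$ and $(1+\delta)/(1-\delta)<\gamma\Lambda$.

**Exact cancellation.** For small $\tau>0$, the points $x_t(z)=y_t+\tau\gamma^{-t}c_t(z)$ lie in $(0,1)$. The map

$$\Phi_\tau(z)=\frac1\tau\sum_{t<n}\gamma^t\big(r(x_t(z))-r(y_t)\big)\in\mathcal W$$

is continuous. By differentiability at the points $y_t$, it converges to $z$ uniformly on the ball as $\tau\to0$. For small $\tau$, the map $z\mapsto z-\Phi_\tau(z)$ thus sends the ball into itself. Brouwer's fixed-point theorem gives a $z$ with $\Phi_\tau(z)=0$. Write $x_t=x_t(z)$.

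**The dynamics.** For small $\tau$, the $2n$ points $x_t,y_t$ are distinct. Define

$$g(y_t)=y_{t+1},\quad g(x_t)=x_{t+1}\quad(t<n-1),\qquad g(x_{n-1})=g(y_{n-1})=y_{n-1}.$$

Within a pair $\{x_t,y_t\}$, the absolute slope of $g$ is at most $(1+\delta)/(\gamma(1-\delta))<\Lambda$. Between different pairs it is at most $1+o(1)<\Lambda$ as $\tau\to0$.

Join consecutive data points by monotone smooth arcs that are constant near their endpoints, and extend by constants at both ends. Since the slope bounds are strict, this can be done so that $g:[0,1]\to[0,1]$ is $C^\infty$ and $\Lambda$-Lipschitz.

Set $F(s)=g(s\cdot e_1)e_1$. The orbits of the distinct states $x_0e_1$ and $y_0e_1$ coincide from time $n$ onward, so their values differ by $\tau\Phi_\tau(z)=0$. ∎

### Proof of Theorem 3

Assume $L(R,\Lambda)\ge L$. Let $\mathcal G_n=\{1/n,\dots,1\}^d$. For any $F\in\mathcal F_\Lambda$, the values of the points of $\mathcal G_n$ are $L/n$-separated in $[-H,H]^k$. Thus $n^d\le(1+2Hn/L)^k$ for every $n$, and $k\ge d$. It remains to bound $\log\Lambda$.

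**A return reveals little about any one state.** Take $n=\lfloor\Lambda\rfloor$. Let $Y=(Y_t)_{t\ge0}$ be independent uniform points of $\mathcal G_n$, and put $X=\sum_t\gamma^tR(Y_t)$. We claim that the mutual information satisfies

$$I(Y_t;X)\le\beta:=k\log(1/\gamma)\qquad\text{for all }t.\tag{11}$$

Let $Z$ be independent of $Y$ and uniform on $[-1,1]^k$. The chain rule and the shift invariance of $Y$ give

$$\sum_{j=1}^NI(Y_0;X+\gamma^jZ)=I(Y_0,\dots,Y_{N-1};X+\gamma^NZ)\le k\log\frac{H+1}{\gamma^N}.$$

The last step compares the differential entropies of $X+\gamma^NZ$ and $\gamma^NZ$. Dividing by $N$ shows that $\liminf_jI(Y_0;X+\gamma^jZ)\le\beta$. Mutual information is lower semicontinuous under weak convergence, so $I(Y_0;X)\le\beta$. Finally, independence gives

$$I(Y_t;X)\le I(Y_t;X\mid Y_0,\dots,Y_{t-1})=I(Y_0;X),$$

which proves (11).

**Two disjoint paths with the same return.** Let $Y'$ be a conditionally independent copy of $Y$ given $X$. It has the same law as $Y$, and almost surely the same return. Data processing gives $I(Y_t;Y')\le\beta$.

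Consider an event determined by $(Y_t,Y')$ whose probability would be at most $p<1$ if the two were independent. Applying data processing to its indicator bounds its actual probability by

$$\frac{\beta+\log2}{\log(1/p)}.\tag{12}$$

Put $a=1+(\beta+1)/d$ and $\delta=e^{-4a}/3$. Let $m\ge1$ be the least integer with $4H\gamma^m\le L\delta$. Suppose for a contradiction that $\log n\ge8am$. Then $m\le n^{1/8}$ and $1/n\le\delta$. We bound three bad events.

1. Under independence, $|Y_0-Y'_0|\le\delta$ has probability at most $(3\delta)^d$. By (12), its actual probability is at most $\frac14$.
2. Under independence, $Y_t\in\{Y'_0,\dots,Y'_{m-1}\}$ has probability at most $m/n^d\le n^{-d/2}$. By (12), the probability that this occurs for some $t<m$ is at most $2am/\log n\le\frac14$.
3. The probability that either sequence repeats a point among its first $m$ terms is at most $m^2/n^d<\frac14$.

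Hence some realization has equal returns, satisfies $|Y_0-Y'_0|>\delta$, and has $2m$ distinct points $Y_t,Y'_t$ for $t<m$.

**The dynamics.** Set $F(Y_t)=Y_{t+1}$ and $F(Y'_t)=Y'_{t+1}$ for $t<m$. Distinct grid points are at least $1/n$ apart, so this map is $n$-Lipschitz. Extend each coordinate with the same Lipschitz constant by McShane's theorem, and clip to $[0,1]$. This gives $F\in\mathcal F_\Lambda$.

Both $V_F(Y_0)$ and $V_F(Y'_0)$ are within $2H\gamma^m$ of $X$. Therefore

$$|V_F(Y_0)-V_F(Y'_0)|\le L\delta<L\,|Y_0-Y'_0|,$$

contradicting the margin.

It follows that $\log\Lambda\le\log2+8am$. Since $k\ge d$, we have $a=O_\gamma(k/d)$ and $m=O_\gamma(k/d+\log(1/L))$, which gives the stated bound. ∎
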